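# The price of sparsity in Gaussian networks on the Boolean cube

Claude

*Autonomous unpublished manuscript*

**Abstract** The size of the output weights forced on a shallow radial network by a restriction on its number of units is studied. Parity on $\{0,1\}^d$ has variation $2^d$ with respect to Gaussians with arbitrary centers and widths, and $d+1$ such units can compute it. It is proven that these two optima are exponentially incompatible. For every subexponential number $n\ge d+1$ of units, the least $l_1$-norm of output weights is $\Lambda^{d-o(d)}$, where $\Lambda=e^{4\mathcal C/\pi}=3.2099\ldots$ and $\mathcal C$ is Catalan's constant. The lower bound extends to all radial kernels that are positive definite in every dimension. More generally, every sparse Gaussian network computing a symmetric function can be replaced, with a subexponential increase of the $l_1$-norm, by $d+1$ units centered on the diagonal of the cube. This yields the exact growth rate for each fixed width and a characterization of the symmetric classifiers that are as ill-conditioned as parity. Majority is one of them.

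**Keywords** Shallow networks · Sparsity · Variational norms · Gaussian kernel · Conditioning · Logarithmic potentials

## 1 Introduction

The $l_1$-norm of output weights is a common convex substitute for the number of units of a network. Kůrková [8] bounded it from below by variational norms and concluded that many functions on finite domains require networks that are either large or ill-conditioned. Such a bound is the same for networks of all sizes. It thus leaves open what the second alternative really costs. *If a network is required to be small, how much larger than the variation must its weights be?*

We answer this question for the first concrete example of [8, Sect. 5], parity computed by Gaussian units. For Gaussians of one width centered in $\{0,1\}^d$, Bengio et al. [3] proved that $2^{d-1}$ units are necessary, and Kůrková and Sanguineti [9] obtained the lower bound $2^{d/2}$ on variation. With free centers, $d+1$ units suffice [3]. The same number is optimal for sparse polynomials representing the signs of parity on $\{1,2\}^d$ [2]. So both alternatives occur here. However, the variation with respect to all Gaussians is only $2^d$, and no estimate of it can give more.

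The closest earlier results compare unrestricted representations with representations of a prescribed shape. Ardeshir et al. [1] showed that ReLU networks compute parity with norm $\Theta(d)$, whereas ridge functions need $\Theta(d^{3/2})$. There the smaller norm suffices for uniform approximation at polynomial width. Janson [5] compared decompositions of symmetric tensors into products of positive vectors with decompositions into their powers, and found that the resulting norms differ. For the Euclidean nuclear norm there is no such difference [4]. Potential theory was applied to the stability of univariate Gaussian interpolation in [11].

In this paper, only the number of units is restricted. For subexponentially many units, we show that the growth rate of the weights needed for parity is exactly $e^{4\mathcal C/\pi}$. The lower bound uses a random test function that need only have small correlations with the units present in the network. The same idea shows that sparse networks computing symmetric functions cannot do substantially better than networks built from tensor powers. This reduces a non-convex problem in $d$ dimensions to an extremal problem for polynomials in one variable.

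Section 2 fixes notation. Section 3 treats the number of units and the $l_1$-norm separately. Probabilistic lower bounds are proven in Sect. 4. Section 5 contains the reduction to one variable and the matching upper bound. In Sect. 6, these are applied to fixed widths and to symmetric classifiers. Section 7 discusses the results.

## 2 Preliminaries

Let $d\ge2$, $X=\{0,1\}^d$ and $|x|=\sum_jx_j$. For real or complex functions on $X$, we put $\langle f,h\rangle=\sum_xf(x)h(x)$, without conjugation. A function is *symmetric* if $f(x)=\phi(|x|)$ for some $\phi$. The *parity* is $p_d(x)=(-1)^{|x|}$.

For a bounded dictionary $G$ of real functions on $X$, define
$$W_n(f,G):=\inf\Big\{\|w\|_1\ \Big|\ f=\sum_{i=1}^nw_ig_i,\ g_i\in G\Big\}.$$
The *$G$-variation* is $\|f\|_G=\inf_nW_n(f,G)$. By the Hahn–Banach Theorem,
$$\|f\|_G=\sup\{|\langle f,h\rangle|\mid |\langle g,h\rangle|\le1\text{ for all }g\in G\}.\tag{1}$$
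Moreover, $W_n(f,G)=\|f\|_G$ for $n\ge\dim\operatorname{span}G$. Indeed, along a linear dependence among the units, one can move $w$ without increasing $\|w\|_1$ until a weight vanishes.

We identify a function $v$ on $\{0,1\}$ with the pair $(v(0),v(1))$ and write $(v_1\otimes\dots\otimes v_d)(x)=\prod_jv_j(x_j)$. Throughout, $D$ is a bounded subset of $\mathbb R^2\setminus\{0\}$ meeting infinitely many lines through the origin. It induces the dictionaries of *product* and of *aligned* units
$$G_D:=\{v_1\otimes\dots\otimes v_d\mid v_j\in D\},\qquad A_D:=\{v^{\otimes d}\mid v\in D\}.$$

Let $\Gamma_a$ consist of the Gaussians $e^{-a\|x-u\|^2}$, $u\in\mathbb R^d$, and let $\Gamma=\bigcup_{a>0}\Gamma_a$. We use the sets
$$D_a:=\{(e^{-au^2},e^{-a(1-u)^2})\mid u\in\mathbb R\},\qquad D_*:=\{(s,t)\in[0,1]^2\mid\max(s,t)=1\}.$$
Then $\Gamma_a=G_{D_a}$. Also,
$$e^{-a\|\cdot-u\|^2}=c\,v_1\otimes\dots\otimes v_d,\qquad 0<c\le1,\quad v_j\in D_*,\tag{2}$$
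where $v_j=(1,r_j)$ if $u_j\le1/2$, $v_j=(r_j,1)$ otherwise, and $r_j=e^{-a|1-2u_j|}$.

A *form* of degree $d$ is a polynomial $P(s,t)=\sum_kP_ks^{d-k}t^k$ with complex coefficients. We put $\|P\|_D=\sup_D|P|$ and, for $f(x)=\phi(|x|)$,
$$[P,f]:=\sum_{k=0}^dP_k\phi(k).$$
Thus $[P,v^{\otimes d}]=P(v)$ and $[P,p_d]=P(1,-1)$.

## 3 Sparsity and variation

Minimizing either the norm or the number of units alone is elementary. The second statement below is the analogue for Gaussians of a result of [2]. Let $m_a=\max_{v\in D_a}|v(0)-v(1)|$.

**Proposition 1** *We have $\|p_d\|_{\Gamma_a}=(2/m_a)^d$ and $\|p_d\|_\Gamma=2^d$. No linear combination $F$ of at most $d$ Gaussians satisfies $p_dF>0$ on $X$.*

*Proof* For $g\in\Gamma_a$, we have $|\langle p_d,g\rangle|\le m_a^d\le1$, so (1) gives both lower bounds. Choose $v\in D_a$ with $v(0)-v(1)=m_a$, and let $\tilde v\in D_a$ be $v$ with its coordinates exchanged. Expanding $p_d=m_a^{-d}(v-\tilde v)^{\otimes d}$ gives the upper bounds, as $m_a\ge1-e^{-a}\to1$ for $a\to\infty$.

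Suppose that $F$ is a combination of the Gaussians $g_i=v_{i1}\otimes\dots\otimes v_{id}$, $i=1,\dots,d$. The function $h=\bigotimes_j(v_{jj}(1),-v_{jj}(0))$ is orthogonal to every $g_i$ and satisfies $p_dh>0$. Hence $p_dF>0$ is impossible. □

For aligned units, there is no conflict between the two objectives.

**Proposition 2** *For every real symmetric function $f$,*
$$W_{d+1}(f,A_D)=\|f\|_{A_D}=\sup\{|[P,f]|\mid\|P\|_D\le1\}.\tag{3}$$
*For every $n\ge d+1$,*
$$W_n(f,G_{D_*})\le W_n(f,\Gamma)\le\|f\|_{A_{D_*}}.\tag{4}$$

*Proof* No nonzero form vanishes on $D$, so $A_D$ spans the $(d+1)$-dimensional space of symmetric functions. This gives the first equality. The second follows from (1) with $P_k=\sum_{|x|=k}h(x)$. Complex coefficients do not change the supremum, since we can multiply $P$ by a unimodular number and take real parts.

The left inequality in (4) follows from (2). Removing $(1,0)$, $(0,1)$ and $(1,1)$ from $D_*$ does not change the supremum in (3). The remaining aligned units are Gaussians centered at $(0,\dots,0)$ or $(1,\dots,1)$, which gives the right inequality. □

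## 4 Probabilistic lower bounds on output weights

In this section, we test a network against a random product function with the signs of parity. Let $\alpha,\beta$ be independent and uniform on $(0,\pi)$, and put
$$\xi=4\sin^2\alpha,\qquad\eta=4\sin^2\beta.\tag{5}$$
We use a classical integral from the enumeration of dimers on the square lattice [6]:
$$\mathbb E\ln(\xi+\eta)=\frac{4\mathcal C}{\pi}=:\ln\Lambda,\qquad\mathcal C=\sum_{k\ge0}\frac{(-1)^k}{(2k+1)^2}.\tag{6}$$

**Lemma 1** *Let $(s,t)\in D_*$ and $Y=|s\xi-t\eta|$. For all $p,\delta\in(0,1]$,*
$$\mathbb E\ln Y=0,\qquad\mathbb EY^p\le e^{\pi^2p^2/6},\qquad\Pr(Y<\delta^2)\le\delta.$$

*Proof* By symmetry, assume $s=1$. Condition on $\eta$ and write $t\eta=4\sin^2\gamma$. Then
$$Y=|2\sin(\alpha+\gamma)|\,|2\sin(\alpha-\gamma)|,$$
and each factor is distributed as $2\sin\alpha$. The first claim follows from $\mathbb E\ln(2\sin\alpha)=0$, and the third from $\Pr(2\sin\alpha<\delta)\le\delta/2$. By the Cauchy–Schwarz inequality, the beta integral and the product formula for the gamma function,
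$$\mathbb EY^p\le\mathbb E(2\sin\alpha)^{2p}=\binom{2p}{p}=\prod_{k\ge1}\Big(1+\frac{p^2}{k(k+2p)}\Big)\le e^{\pi^2p^2/6}.\qquad\square$$

The next theorem bounds the $l_p$-functionals, $0<p\le1$, that connect the $l_1$-norm with the number of units in [8]. It requires only classification with margin one. By (2), it applies to all Gaussian networks, with or without a constant term.

**Theorem 1** *Let $F=\sum_{i=1}^nw_ig_i$ with $g_i\in G_{D_*}$, and let $p_dF\ge1$ on $X$. Then $\|w\|_p\ge\Lambda^de^{-\pi^2pd/6}$ for all $p\in(0,1]$. If $n\le5^d$, then*
$$\max_i|w_i|\ge\Lambda^d\exp\Big(-\pi\sqrt{\tfrac23\,d\ln n}\Big).\tag{7}$$

*Proof* Take independent copies $(\xi_j,\eta_j)$ of (5) and put $h=\bigotimes_{j=1}^d(\xi_j,-\eta_j)$. As $h=p_d|h|$,
$$\langle h,F\rangle\ge\sum_x|h(x)|=\prod_j(\xi_j+\eta_j).$$
Jensen's inequality, (6) and subadditivity of $|\cdot|^p$ give
$$\Lambda^{pd}\le\mathbb E\langle h,F\rangle^p\le\sum_i|w_i|^p\,\mathbb E|\langle h,g_i\rangle|^p.\tag{8}$$
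Each $|\langle h,g_i\rangle|$ is a product of $d$ independent variables of the type considered in Lemma 1. Its $p$th moment is therefore at most $e^{\pi^2p^2d/6}$, which proves the first claim.

Since $F$ changes sign, $n\ge2$. Use $\|w\|_p\le n^{1/p}\max_i|w_i|$ with $p=\sqrt{6\ln n/(\pi^2d)}$. This $p$ is at most $1$ because $\ln5<\pi^2/6$, and it yields (7). □

**Corollary 1** *Let $1\le\lambda<\Lambda$. A Gaussian network computing $p_d$ with all $|w_i|\le\lambda^d$ has at least $\exp\big(\frac{3d}{2\pi^2}\ln^2\frac\Lambda\lambda\big)$ units.*

In particular, every network that nearly minimizes the $l_1$-norm is exponentially large.

Other common radial kernels do not help. By Schoenberg's theorem [14], the continuous radial kernels that equal $1$ at the origin and are positive semidefinite in every dimension are exactly
$$K(x,u)=\int e^{-a\|x-u\|^2}\,d\nu(a),\tag{9}$$
where $\nu$ is a probability measure on $[0,\infty)$. They include the Laplace, Matérn and inverse multiquadric kernels.

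**Theorem 2** *Let $F=\sum_{i=1}^nw_iK_i(\cdot,u_i)$, where $u_i\in\mathbb R^d$ and each $K_i$ has the form (9). If $p_dF\ge1$ on $X$ and $N:=32d^4n\le5^d$, then (7) holds with $N$ in place of $n$.*

*Proof* Fix a unit $g=K(\cdot,u)$ and let $h$ be as above. Then $|\langle h,g\rangle|\le\sup_{a\ge0}|\langle h,e^{-a\|\cdot-u\|^2}\rangle|$.

Round every $r_j$ in (2) down to a multiple of $1/(4d^3)$. This changes the $j$th factor of the inner product by at most $d^{-3}$. Each $r_j$ is monotone in $a$, so at most $4d^4+1$ rounded vectors occur. Hence $|\langle h,g\rangle|^p$ is bounded by a sum of at most $4d^4+1$ products $\prod_j(Y_j+d^{-3})^p$. Within each product, the $Y_j$ are independent and of the type considered in Lemma 1.

The quantity $(Y+d^{-3})^p$ is at most $(1+1/d)Y^p$ when $Y\ge d^{-2}$, and at most $1$ otherwise. By Lemma 1, its mean is at most $(1+2/d)e^{\pi^2p^2/6}$. Therefore
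$$\mathbb E|\langle h,g\rangle|^p\le e^2(4d^4+1)e^{\pi^2p^2d/6}\le32d^4e^{\pi^2p^2d/6}.$$
Insert this into (8) and take $p=\sqrt{6\ln N/(\pi^2d)}$. □

## 5 Sparse networks with nearly minimal weights

In this section, we show that aligned networks are nearly optimal among sparse ones for every symmetric function. For $\varepsilon\in(0,1)$, let
$$\omega_D(\varepsilon):=\sup\frac1m\ln|P(v+z)|.$$
The supremum is over forms $P$ of all degrees $m\ge1$ with $\|P\|_D\le1$, all $v\in D$, and all $z\in\mathbb C^2$ with $\|z\|\le\varepsilon\|v\|$. We will see that $\omega_D(\varepsilon)\to0$ as $\varepsilon\to0$ for both $D_*$ and $D_a$.

We need a concentration inequality going back to Maurey [10]. Let $\sigma$ be a uniformly random permutation of $d$ elements, and suppose that exchanging two of its values changes $Z(\sigma)$ by at most $b$. Then
$$\Pr(Z\ge\mathbb EZ+t)\le e^{-2t^2/(db^2)}.\tag{10}$$
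This is the Azuma–Hoeffding inequality for the martingale revealing $\sigma(1),\sigma(2),\dots$, whose increments have conditional ranges of length at most $b$.

**Theorem 3** *For every real symmetric function $f$, every $n$ and every $\varepsilon\in(0,1)$ with $\omega_D(\varepsilon)<\infty$,*
$$W_{d+1}(f,A_D)\le\exp\Big(d\,\omega_D(\varepsilon)+\ln(2/\varepsilon)\sqrt{2d\ln(2n)}\Big)\,W_n(f,G_D).$$

*Proof* Let $f=\sum_{i=1}^nw_ig_i$ with $g_i\in G_D$, and let $P\ne0$ be a form of degree $d$ with $\|P\|_D\le1$. Factor it as $P(v)=\prod_{k=1}^d\langle\ell_k,v\rangle$ with $\ell_k\in\mathbb C^2$. Assign the factors to the coordinates at random:
$$h_\sigma=\ell_{\sigma(1)}\otimes\dots\otimes\ell_{\sigma(d)}.$$
The mean of $h_\sigma$ is the classical polarization of $P$, but we will use a single typical $\sigma$. Since $\langle h_\sigma,v^{\otimes d}\rangle=P(v)$ for all $v$, linearity gives $\langle h_\sigma,f\rangle=[P,f]$ for every $\sigma$.

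Fix a unit $g=v_1\otimes\dots\otimes v_d$. Let $v_j^\perp$ be $v_j$ rotated by a right angle, and put
$$M_{jk}=\max\{|\langle\ell_k,v_j\rangle|,\ \varepsilon|\langle\ell_k,v_j^\perp\rangle|\},\qquad Z(\sigma)=\sum_j\ln M_{j\sigma(j)}.$$
Then $|\langle h_\sigma,g\rangle|\le e^{Z(\sigma)}$. Jensen's formula, applied to each linear factor, gives
$$\sum_k\ln M_{jk}=\frac1{2\pi}\int_0^{2\pi}\ln|P(v_j+\varepsilon e^{\mathrm i\theta}v_j^\perp)|\,d\theta\le d\,\omega_D(\varepsilon).$$
Thus $\mathbb EZ=\frac1d\sum_{j,k}\ln M_{jk}\le d\,\omega_D(\varepsilon)$.

All ratios $M_{jk}/(\|v_j\|\|\ell_k\|)$ lie in $[\varepsilon/2,1]$, and $\prod_j\|v_j\|\|\ell_{\sigma(j)}\|$ does not depend on $\sigma$. So (10) applies with $b=2\ln(2/\varepsilon)$. For $t=\ln(2/\varepsilon)\sqrt{2d\ln(2n)}$, its right-hand side is $1/(2n)$.

Consequently, some $\sigma$ satisfies $|\langle h_\sigma,g_i\rangle|\le e^{d\omega_D(\varepsilon)+t}$ for all $i$. Hence $|[P,f]|\le e^{d\omega_D(\varepsilon)+t}\|w\|_1$, and (3) completes the proof. □

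The remaining problem (3) belongs to weighted potential theory [13]. We adapt the standard tools to our setting. For positive bounded random variables $\xi,\eta$, not necessarily independent, put
$$U(s,t):=\mathbb E\ln|s\xi-t\eta|,\qquad(s,t)\in\mathbb C^2\setminus\{0\}.$$
We call $(\xi,\eta)$ an *equilibrium pair* for $D\subset[0,\infty)^2$ if the following conditions hold.

- $U$ is finite and continuous on $[0,\infty)^2\setminus\{0\}$, and $U\le0$ on $D$.
- The ratio $\xi/\eta$ takes values in a nondegenerate closed interval $S\subset[0,\infty)$, and for each $r\in S$ the ray through $(1,r)$ contains a point of $D$ where $U=0$.

By Lemma 1, (5) is an equilibrium pair for $D_*$, with $S=[0,\infty)$ and $U(s,t)=\ln\max(s,t)$ for $s,t\ge0$.

**Lemma 2** *Let $(\xi,\eta)$ be an equilibrium pair for $D$.*

*(i) Every form $P$ of degree $m$ satisfies $|P|\le e^{mU}\|P\|_D$ on $\mathbb C^2\setminus\{0\}$. Moreover, $\omega_D(\varepsilon)\to0$ as $\varepsilon\to0$.*

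*(ii) For independent copies $(\xi_j,\eta_j)$, the forms $Q_m(s,t)=\prod_{j\le m}(s\xi_j-t\eta_j)$ almost surely satisfy $\|Q_m\|_D\le e^{o(m)}$ and $Q_m(1,-1)=e^{mU(1,-1)+o(m)}$.*

*Proof* (i) We first show that $U$ is continuous. We have $U(cv)=U(v)+\ln|c|$. The function $U(1,z)$ is harmonic outside $S$, because $|\xi-z\eta|\ge\eta\operatorname{dist}(z,S)$ and $\ln\eta$ is integrable. It remains to consider complex multiples of nonnegative vectors. There, upper semicontinuity follows from Fatou's lemma. Lower semicontinuity follows from $U(s,t)\ge U(|s|,|t|)$, which is an equality at those points.

Let $\|P\|_D=1$. The function $u(z)=\ln|P(1,z)|-mU(1,z)$ is subharmonic in $\mathbb C\setminus S$. It is bounded above, as $|P|e^{-mU}$ is continuous and invariant under scaling. Its upper limit at each point of $S$ is at most $0$. The maximum principle for subharmonic functions bounded above permits the exceptional boundary point $\infty$ [12, Theorem 3.6.9], so $u\le0$. The case $s=0$ follows by continuity.

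Finally, $\omega_D(\varepsilon)\le\sup\{U(v+z)-U(v)\mid\|v\|=1,\ \|z\|\le\varepsilon\}$, which tends to $0$.

(ii) On the compact set of nonnegative unit vectors, the functions $\mathbb E\ln\max(|s\xi-t\eta|,\varepsilon)$ decrease to $U$ as $\varepsilon\to0$. The convergence is uniform by Dini's theorem. For fixed $\varepsilon$, the integrands are uniformly Lipschitz in $(s,t)$, so the strong law of large numbers holds uniformly on this set. Hence $\frac1m\ln|Q_m|\le U+o(1)$ uniformly there and, by homogeneity, on $D$. The last assertion is the strong law for $\ln(\xi_j+\eta_j)$. □

**Corollary 2** *Let $D$ have an equilibrium pair, and let $d+1\le n_d=e^{o(d)}$. Uniformly over real symmetric functions $f$,*
$$e^{-o(d)}\|f\|_{A_D}\le W_{n_d}(f,G_D)\le\|f\|_{A_D}.$$
*Furthermore, $e^{dU(1,-1)-o(d)}\le\|p_d\|_{A_D}\le e^{dU(1,-1)}$.*

*Proof* Apply Theorem 3, letting first $d\to\infty$ and then $\varepsilon\to0$. For parity, combine (3) with both parts of Lemma 2. □

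Together with (4), (6) and Theorem 1, this answers the question posed in the introduction.

**Corollary 3** *For $d+1\le n\le5^d$,*
$$\Lambda^d\exp\Big(-\pi\sqrt{\tfrac23\,d\ln n}\Big)\le W_n(p_d,\Gamma)\le\Lambda^d,\qquad\text{whereas}\quad\|p_d\|_\Gamma=2^d.$$

## 6 Fixed widths and symmetric classifiers

Throughout this section, $d+1\le n_d=e^{o(d)}$. We first consider one fixed Gaussian kernel, as in [8], with free centers. The mixture of arcsine laws used below is known from the zero distribution of Stieltjes–Wigert polynomials (cf. [7]).

**Theorem 4** *For every $a>0$, $W_{n_d}(p_d,\Gamma_a)^{1/d}\to\Lambda_a$, where*
$$\ln\Lambda_a=\frac a4+\frac1{2a}\int_0^a\ln\coth\frac\tau4\,d\tau.$$
*Moreover, $\Lambda_a>2/m_a=\|p_d\|_{\Gamma_a}^{1/d}$.*

*Proof* With $y=a(2u-1)$, the elements of $D_a$ are
$$v_y=e^{-a/4-y^2/(4a)}(e^{-y/2},e^{y/2}).$$
Let $\tau$ and $\alpha$ be independent and uniform on $(0,a)$ and $(0,\pi)$. Define
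$$R=\sqrt{e^\tau-1},\qquad\sinh\zeta=R\cos\alpha,\qquad(\xi,\eta)=e^{a/4-\mathbb E\ln R}(e^\zeta,e^{-\zeta}).$$
We show that this is an equilibrium pair for $D_a$. By Jensen's formula, for $\rho\in\mathbb C$,
$$\mathbb E_\alpha\ln|2(\rho-R\cos\alpha)|=\ln\max_\pm\big|\rho\pm\sqrt{\rho^2-R^2}\big|.\tag{11}$$

Put $\rho=\sinh(|y|/2)$. The law of $\zeta$ is symmetric, and $\sinh(\zeta-y/2)\sinh(\zeta+y/2)=R^2\cos^2\alpha-\rho^2$. Hence
$$\mathbb E\ln|2\sinh(\zeta-y/2)|=\mathbb E\ln|2(\rho-R\cos\alpha)|=\mathbb E\ln R+\frac1a\int_0^aH(\tau)\,d\tau,$$
where $H(\tau)=\operatorname{arcosh}\max\{1,\rho/\sqrt{e^\tau-1}\}$. By Fubini's theorem,
$$\int_0^\infty H(\tau)\,d\tau=\int_0^\rho\!\int_0^{\ln(1+s^2)}\frac{d\tau\,ds}{\sqrt{1+s^2-e^\tau}}=\int_0^\rho\frac{2\operatorname{arsinh}s}{\sqrt{1+s^2}}\,ds=\frac{y^2}4.$$
Therefore $U(v_y)=-\frac1a\int_a^\infty H(\tau)\,d\tau$. This is continuous in $y$ and nonpositive. It vanishes when $e^y$ lies in
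$$S=\{e^y\mid\sinh^2(y/2)\le e^a-1\},$$
an interval containing $\xi/\eta=e^{2\zeta}$. Continuity of $U$ at the coordinate axes is clear, as $\xi$ and $\eta$ are bounded away from zero. So we have an equilibrium pair.

Since $\cosh\zeta=|\mathrm i-R\cos\alpha|$, formula (11) gives
$$U(1,-1)=\frac a4+\mathbb E\ln\frac{1+e^{\tau/2}}{\sqrt{e^\tau-1}}=\ln\Lambda_a,$$
and Corollary 2 yields the limit.

For the strict inequality, take $P=(s-t)/m_a$ in the proof of Lemma 2(i). The subharmonic function $u\le0$ tends to $-\infty$ at $1$, so it is not constant. Thus $\ln(2/m_a)-\ln\Lambda_a=u(-1)<0$. □

We now return to $\Gamma$ and determine which symmetric classifiers have the same growth rate as parity. We need a version of Szegő's theorem on power series with finitely many distinct coefficients [15], and we include its classical proof. For $b:\mathbb Z\to\{-1,1\}$ and a smooth periodic function $\chi(\theta)=\sum_lc_le^{-\mathrm il\theta}$, write $b[\chi]=\sum_lb(l)c_l$.

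**Lemma 3** *For every $\theta_0\in(0,1)$ there is an integer $T\ge1$ with the following property. If $b:\mathbb Z\to\{-1,1\}$ satisfies $b[\chi]=0$ for all smooth $\chi$ supported in the arc $(-\theta_0,\theta_0)$, then every $T$ consecutive values of $b$ sum to zero.*

*Proof* Fix such a function $\chi_0$ equal to $1$ on $[-\theta_0/2,\theta_0/2]$, and put $z=e^{-\mathrm i\theta}$. By Runge's theorem, $-1/z$ is a uniform limit of polynomials on a neighborhood of the arc $\theta_0/2\le|\theta|\le\pi$. So there are polynomials $B(z)=1+a_1z+\dots+a_Nz^N$ for which $(1-\chi_0)B$ is arbitrarily small in $C^1$. Choose one for which the Fourier coefficients of $(1-\chi_0)B$ have $l_1$-norm less than $1$.

As $b[\chi_0z^kB]=0$, we obtain
$$|b(k)+a_1b(k+1)+\dots+a_Nb(k+N)|<1\quad\text{for all }k.$$
Thus each value of $b$ is determined by the next $N$ values. By the pigeonhole principle, $b$ has a period at most $2^N$ on every left half-line. So it has period $T=(2^N)!$ on $\mathbb Z$. Testing against $\chi$ with $\chi(0)=1$ and sufficiently small support shows that its mean is zero. □

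**Theorem 5** *Let $d$ run through an infinite set of integers, and let $f_d(x)=\phi_d(|x|)$ take values in $\{-1,1\}$. Then $W_{n_d}(f_d,\Gamma)\le(d+1)\Lambda^d$. The inequality*
$$\limsup W_{n_d}(f_d,\Gamma)^{1/d}<\Lambda$$
*holds if and only if there are $T\ge1$ and $\delta\in(0,1/2)$ such that, for all large $d$,*
$$\sum_{j=0}^{T-1}(-1)^j\phi_d(k+j)=0\quad\text{whenever }|k-d/2|\le\delta d.\tag{12}$$

*Proof* By (4) and Corollary 2, we may replace $W_{n_d}(f_d,\Gamma)$ by $\|f_d\|_{A_{D_*}}$. We use the pair (5) and put $b_d(k)=(-1)^k\phi_d(k)$.

Let $P$ have degree $d$ and $\|P\|_{D_*}\le1$. The function $y\mapsto\mathbb E\ln(\xi+e^y\eta)$ has value $\ln\Lambda$ and slope $1/2$ at zero, and its second derivative is at most $1/4$. By Lemma 2(i), $|P(1,z)|\le\Lambda^de^{dy/2+dy^2/8}$ for $|z|=e^y$. Cauchy's estimate with $y=4(k-d/2)/d$ gives
$$|P_k|\le\Lambda^de^{-2(k-d/2)^2/d}.\tag{13}$$
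Together with (3), this proves the first assertion.

Assume (12). For $|k-d/2|\le\delta d$, the sequence $b_d$ agrees with a $T$-periodic sequence of signs with mean zero. The latter equals $\sum_zc_zz^k$, where $z$ runs over the $T$th roots of unity other than $1$ and $|c_z|\le1$. By Lemma 2(i) and (13),
$$|[P,f_d]|\le\sum_ze^{dU(1,-z)}+2(d+1)\Lambda^de^{-2\delta^2d}.$$
Each $U(1,-z)=\mathbb E\ln|\xi+z\eta|$ is smaller than $\ln\Lambda$, so the strict inequality follows.

Conversely, assume that $\|f_d\|_{A_{D_*}}\le\Lambda^de^{-4\varepsilon d}$ for some $\varepsilon>0$ and all large $d$. Choose $\delta\in(0,1/2)$ and $\theta_0\in(0,1)$ with $2\delta\ln\Lambda\le\varepsilon$ and $\omega_{D_*}(\theta_0)\le\varepsilon$. Put $m=\lfloor(1/2-\delta)d\rfloor$. For a typical sequence of independent copies of (5), define numbers $q_l\ge0$, depending on $m$, by
$$R_m(s,t):=\prod_{j\le m}\frac{(\xi_js-\eta_jt)(\eta_js-\xi_jt)}{(\xi_j+\eta_j)^2}=\sum_{|l|\le m}q_l\,s^{m-l}(-t)^{m+l}.$$
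Lemma 2(ii) gives $\|R_m\|_{D_*}\le\Lambda^{-2m}e^{o(m)}$. Also,
$$\hat q(\theta):=\sum_lq_le^{\mathrm il\theta}=\prod_{j\le m}\frac{|\xi_j+\eta_je^{\mathrm i\theta}|^2}{(\xi_j+\eta_j)^2}\ge0.$$
Hence $q_l\le q_0$ and $\sum_lq_l=1$, so $q_0\ge1/(d+1)$. The function $\hat q$ decreases in $|\theta|\in[0,\pi]$. By the strong law, it is exponentially small outside every neighborhood of zero. So $\hat q/(2\pi q_0)$ is an approximate identity, and $q_l/q_0\to1$ for each fixed $l$.

For $|k-d/2|\le\delta d$ and $|\theta|\le\theta_0$, apply (3) to the form $s^{d-k-m}t^{k-m}R_m(s,e^{\mathrm i\theta}t)$. Its norm on $D_*$ is at most $e^{\varepsilon d}\|R_m\|_{D_*}$. Thus, for large $d$,
$$\Big|\sum_{|l|\le m}q_l\,b_d(k+l)e^{\mathrm il\theta}\Big|\le\Lambda^{d-2m}e^{-3\varepsilon d+o(d)}\le e^{-\varepsilon d}.\tag{14}$$

Take $T$ from Lemma 3, and suppose that (12) fails at some $k=k_d$ for infinitely many $d$. Along a subsequence, $b_d(k_d+\cdot)$ converges pointwise to a sequence $b:\mathbb Z\to\{-1,1\}$ with $\sum_{j=0}^{T-1}b(j)\ne0$. Integrate the sum in (14) against a smooth $\chi$ supported in $(-\theta_0,\theta_0)$, and divide by $q_0$. Dominated convergence gives $b[\chi]=0$, contradicting Lemma 3. □

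For example, the classifier recognizing divisibility of $|x|$ by three satisfies (12) with $T=6$. It is therefore exponentially cheaper than parity.

For majority, $\phi_d(k)=\operatorname{sgn}(k-d/2)$ with $\operatorname{sgn}0=1$, the sum in (12) is nonzero for every $T$ when $k$ is the last index with $\phi_d(k)=-1$. So this single perceptron needs weights $\Lambda^{d-o(d)}$ in every sparse Gaussian network computing it. By the Borel–Cantelli lemma, the same holds almost surely for uniformly random symmetric classifiers, since (12) has exponentially small probability for fixed $T$ and $\delta$.

## 7 Discussion

We showed that large networks and ill-conditioned networks do not merely distribute the same total weight differently. For parity and Gaussian units, requiring subexponential size multiplies the least $l_1$-norm by $(\Lambda/2)^{d-o(d)}$, where $\Lambda/2\approx1.605$. Within that range of sizes, nothing is gained in the exponent over the smallest possible network, which has $d+1$ units.

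This ill-conditioning does not depend on how the units are normalized. Every element of $G_{D_*}$ attains the value $1$ on $X$. So by Theorem 1, a sparse Gaussian network computing parity has an input at which one summand has size at least $\Lambda^{d-o(d)}$, while the sum is $\pm1$. A relative change of $\Lambda^{-d+o(d)}$ in one output weight then reverses the output. In contrast, a network of $2^d$ narrow Gaussians has one dominant summand at every input.

Our results do not determine the optimal weights for $n=e^{cd}$ units with $0<c<\ln2$. For $G_{D_*}$, tensor products of the two extreme representations give $2^k(d-k+1)$ units and $l_1$-norm at most $2^k\Lambda^{d-k}$. We do not know whether this trade-off is optimal. An extension to grids with more than two values per coordinate also remains open, as Theorem 3 relies on the factorization of binary forms.
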